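# On the Number of Steps of the Algorithm INF1 in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mráz's algorithm INF1 seeks the infimum of the optimal values of an interval linear program by changing signs that violate a dual criterion. We show that no rule for choosing these signs makes it polynomial. For $1\le k\le m/42$ we construct a strongly solvable problem with $m$ equations and $m+k$ variables, and a starting vector from which every rule makes at least $\lfloor m/8\rfloor\lfloor m/(42k)\rfloor^k$ steps. Each step has a single violated sign, and the algorithm's Warning never occurs. If the algorithm is continued past Warnings, a second family gives the same bound for almost all starting vectors. For fixed $k$, the order $m^{k+1}$ is exact for runs with a single violated sign in each step. It is also exact for the best rule, continued past Warnings, when the uncertainty due to the matrix is at most a fixed positive multiple of that of the right-hand side. For an exact matrix the best rule has worst-case order $m^k$.

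**Key words:** interval linear programming, extremal subproblem, pivot rule, lower bound.

## 0 Introduction

Computing the infimum of the optimal values of an interval linear programming (ILP) problem is NP-hard, as Rohn [9] showed. For a strongly solvable problem with $m$ equations, the infimum is attained at one of $2^m$ extremal subproblems, indexed by sign vectors. To avoid solving all of them, Mráz [4] (see also [5]) proposed the algorithm INF1. It solves one extremal subproblem, changes the sign that most violates a dual criterion, and repeats. It halts with a Warning if the current basis does not remain feasible. Mráz proved that under basis stability INF1 finds the infimum in finitely many steps. After a Warning he suggested, among other things, trying another violated sign or another starting vector.

We ask how much can be gained by such choices. The answer is governed by the number $k=n-m$ of nonbasic variables. For $1\le k\le m/42$, every choice of violated signs may need

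$$\lfloor m/8\rfloor\,\lfloor m/(42k)\rfloor^{k}$$

steps without any Warning (Theorem 2). This is $\Omega(m^{k+1})$ for fixed $k$, and $2^{\Omega(m)}$ for $k=\lfloor m/84\rfloor$. If Warnings are ignored, the same number of steps can be forced from all but an exponentially small fraction of the starting vectors, even with an almost exact matrix (Theorem 3). For fixed $k$, each construction is optimal in its class up to a constant factor (Theorem 1).

We know of no earlier lower bound for INF1. Exponential examples for a particular pivot rule go back to Klee and Minty [3] and Murty [6], and Disser et al. [1] treat whole classes of simplex rules. Local search problems in which every improving sequence from some start is exponentially long were given by Schäffer and Yannakakis [10]. The closest construction is that of Kaznatcheev and Volgering [2], where each new block makes the older blocks run forth and back along a unique ascent. We use this recursive idea. What is new is that one additional nonbasic variable multiplies the length by a factor proportional to the number of added rows, that all subproblems remain solvable, and that Warnings are avoided. One of our upper bounds adapts the analysis of policy iteration by Ye [12] and Scherrer [11], with a count of subset sums in the spirit of Radzik [7].

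Section 1 contains the notation and the upper bounds. The constructions are given in Section 2.

## 1 Notations and Upper Bounds

An ILP problem is the family of linear programs

$$\max\{c^Tx: Ax=b,\ x\ge0\},\qquad \underline A\le A\le\overline A,\quad \underline b\le b\le\overline b,$$

with $m\times n$ matrices. Put $\Delta=(\overline A-\underline A)/2$ and $\delta=(\overline b-\underline b)/2$. As in [4], we assume $\delta>0$. Define

$$u_i(x)=(\overline Ax-\underline b)_i,\qquad v_i(x)=(\overline b-\underline Ax)_i,\qquad w_i=u_i+v_i=2(\Delta x+\delta)_i .$$

The union of all the feasible sets is $X=\{x\ge0: u(x)\ge0,\ v(x)\ge0\}$.

A vector $h\in\{\pm1\}^m$ *selects* the function $e_i^h=u_i$ if $h_i=1$, and $e_i^h=v_i$ if $h_i=-1$. The *extremal subproblem* $S_h$ maximizes $c^Tx$ subject to $e^h(x)=0$, $x\ge0$. Its matrix is $A_h$ and its optimal value is $f(h)$.

The problem is *strongly solvable* if every program of the family has a finite optimum. By Rohn [8] (see [4, Theorem 3]), this holds if all $S_h$ are feasible and $X$ is bounded. We assume strong solvability throughout this section. Since $\delta>0$, every $A_h$ then has rank $m$.

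Let $B$ be an optimal basis of $S_h$, that is, a primal and dual feasible one. Let $y$ be its dual solution and $\lambda=A_h^Ty-c\ge0$. We call $\mu_i=h_iy_i$ the *multipliers*. For all $x\in\mathrm R^n$,

$$c^Tx=f(h)+\sum_i\mu_ie_i^h(x)-\sum_{j\notin B}\lambda_jx_j. \tag{1}$$

An index $i$ is *violated* if $\mu_i<0$. INF1 stops when no index is violated. Otherwise it changes the sign $h_s$ with the least multiplier.

More generally, a *run* is a sequence of sign vectors, each with an optimal basis, in which every step changes the signs on a nonempty set of violated indices. It ends only when no index is violated. A run is *forced* if each step has exactly one violated index. It is *full* if each step changes all the violated signs.

To pass from $h$ to $h'$ by changing $h_s$, INF1 releases the $s$-th equation and moves towards the opposite one, keeping the nonbasic variables at zero. The *Warning* occurs if a basic variable reaches zero first. Hence there is no Warning if $B$ gives a basic solution of $S_{h'}$ whose basic variables are all positive. Our definition of a run ignores Warnings: the next subproblem is solved in any case.

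For $x$ feasible in $S_{h'}$, identity (1) gives

$$c^Tx\le f(h)+\sum_{i:\,h_i'\ne h_i}\mu_iw_i(x), \tag{2}$$

with equality if $x$ vanishes outside $B$. Thus $f$ strictly decreases along a run, and every run is finite.

The particular rule of INF1 is defeated by a simple example of the type used in [3] and [6].

**Example 1** Let $n=m$. Maximize $-x_1$ subject to

$$x_i+[-2,2]\,x_{i+1}=[3,4]\cdot6^{m-i},\qquad i=1,\dots,m,$$

where the term with $x_{m+1}$ is omitted. Every solution has $6^{m-i}\le x_i\le6^{m-i+1}$, so the problem is basis stable. Here $\mu_1=-h_1$ and $\mu_j=-2h_j\mu_{j-1}$. INF1 therefore takes the last violated index $j$, and the step reverses the signs of $\mu_j,\dots,\mu_m$. From $h=(1,-1,\dots,-1)$ it counts in binary and solves all $2^m$ extremal subproblems. Taking the first violated index instead would finish in at most $m$ steps. □

A forced run cannot be shortened by changing the rule. The next theorem limits the length of forced runs and of full runs. For the latter we use the condition

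$$\Delta x\le(\kappa-1)\delta\quad\text{for all }x\in X. \tag{3}$$

It compares the uncertainty due to the matrix with that of the right-hand side. An exact matrix satisfies it with $\kappa=1$.

**Theorem 1** *Let an ILP problem be strongly solvable, and let $L\le\binom nm$ be the number of bases optimal for some extremal subproblem.*

*(i) A forced run has at most $(m+1)L$ members.*

*(ii) If (3) holds with $\kappa\ge1$, a full run has at most $(\ell(m+1)+1)L$ members, where $\ell=\lceil\kappa\ln(2\kappa(\kappa+1))\rceil$. For $\kappa=1$ it has at most $2L$ members.*

*Proof.* Let $h^1,\dots,h^t$ be the members with a given basis $B$, in their order. Let $x^1,\dots,x^t$ be their basic solutions.

(i) Let $s$ be the violated index at $h^j$, where $j<t$. As $f$ decreases, the equality case of (2) shows that $h^l_s=-h^j_s$ for all $l>j$. If $s$ were violated at both $h^j$ and $h^l$ with $j<l<t$, then $h^t_s$ would differ from both signs. Hence $t-1\le m$.

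(ii) Scale the rows so that $1\le w_i\le\kappa$ on $X$. Assume $t\ge2$. Put $d_j=f(h^j)-f(h^t)$, and let $V_j$ be the sum of $|\mu_i|$ over the indices violated at $h^j$. For $j<t$, apply (2) at $h^j$, once to $x^t$ and once to the optimal solution of the next member of the run. This gives

$$d_j\le\kappa V_j,\qquad V_j\le d_j-d_{j+1}.$$

Thus $d_{j+1}\le(1-1/\kappa)d_j$. For $\kappa=1$ it follows that $t\le2$.

Now let $\mu$ be the multipliers at $h^{t-1}$, and let $D_j$ be the set of indices at which $h^j$ and $h^{t-1}$ differ. For $j\le t-1$, by (2),

$$d_j=d_{t-1}+\sum_{i\in D_j}\mu_iw_i(x^j).$$

Put $s_j=d_{t-1}+\sum_{i\in D_j}\max(\mu_i,0)>0$. Since $V_{t-1}\le d_{t-1}\le d_j$, we obtain $s_j/(\kappa+1)\le d_j\le\kappa s_j$. Consequently $s_{j+\ell}\le s_j/2$ whenever $j+\ell\le t-1$.

All the $s_j$ are subset sums of the same $m+1$ nonnegative numbers. Order these increasingly, and let $W_0=0,W_1,\dots,W_{m+1}$ be their partial sums. A subset sum in $(W_{i-1},W_i]$ contains a term of size at least $W_i-W_{i-1}$, so it exceeds $W_i/2$. Each of these intervals therefore contains at most one of $s_1,s_{1+\ell},s_{1+2\ell},\dots$ Hence $t-1\le\ell(m+1)$. □

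## 2 Constructing Long Runs

We first work with affine functions and convert them to an ILP problem afterwards. They depend on a parameter $\pi$, through which a later part of the construction can detect that an earlier part has finished.

Let $I$ be $[-1,1]$ or $[0,\infty)$. A *system over $I$* with $p$ *switches*, $N$ *constraints* and *excess* $k$ consists of affine functions $u_i,v_i$ ($i\le p$) and $g_j$ ($j\le N$) of $(z,\pi)\in\mathrm R^{p+k}\times\mathrm R$. Define $w_i$ and $e_i^h$ as before, and put $Z(\pi)=\{z:u,v,g\ge0\}$. For every $\pi\in I$ and $h\in\{\pm1\}^p$ we require:

**(A)** $Z(\pi)$ is bounded, and all $w_i$ are positive on it.

**(B)** The functions $e_i^h$ have independent linear parts in $z$. They vanish together at some point of $Z(\pi)$ where all $g_j$ are positive.

The polyhedron $\{(z,\pi):u,v,g\ge0\}$ then has no nonzero recession direction with $\pi=0$. So the sets $Z(\pi)$ are uniformly bounded when $\pi$ is bounded.

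A set $J$ of $k$ constraints *fits* $h$ at $\pi$ if the functions $e_i^h$ and $g_j$ ($j\in J$) have exactly one common zero $z$, and all $w_i$ and all other $g_j$ are positive there. This *corner* lies in $Z(\pi)$. A pair $(h,J)$ is a *station* of an affine function $F$ if, identically,

$$F=\varphi+\sum_i\mu_ie_i^h-\sum_{j\in J}\lambda_jg_j+\nu\pi,\qquad\text{with all }\lambda_j>0,\ \mu_i\ne0. \tag{4}$$

A *pass* of $F$ is a sequence of stations $(h^0,J^0),\dots,(h^T,J^T)$ with the following properties.

**(C)** For $\tau<T$ we have $\nu>0$, and exactly one multiplier $\mu_s$ is negative. The vector $h^{\tau+1}$ arises from $h^\tau$ by changing the $s$-th sign. The set $J^\tau$ fits $h^\tau$ for $0\le\pi\le1/8$.

**(D)** For $\tau=T$ we have $\nu=0$, and all $\mu_i$ are positive. The set $J^T$ fits $h^T$ for all nonnegative $\pi\in I$.

The pass is *safe* if $J^\tau$ also fits $h^{\tau+1}$ for all $\tau<T$ and $0\le\pi\le1/8$.

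A *counter of length $T$* is a system together with sign vectors $h^+,h^-$ and affine functions $F^+,F^-$ that are nonnegative on all $Z(\pi)$, $\pi\in I$. For $\sigma=\pm1$, the function $F^\sigma$ must have a pass of $T$ steps from $h^{-\sigma}$ to $h^\sigma$, with $\varphi+\nu\le1/4$ at every station. The counter is *safe* if both passes are safe.

At each corner mentioned in these definitions, the function of the pass equals $\varphi+\nu\pi$ or $\varphi+\nu\pi+\mu_sw_s$. Therefore at these corners

$$0\le F^\sigma\le1/4. \tag{5}$$

In particular, $\varphi\ge0$ and $\nu\le1/4$.

The first counter has excess zero. It supplies the factor $m$ that Theorem 1 allows for a single basis.

**Lemma 1** *Let $q\ge1$ and $0<\varepsilon\le1/4$. Over either interval $I$ there is a safe counter of length $q$ with $q$ switches, no constraints and excess $0$. For $|\pi|\le1$ it satisfies $1-2\varepsilon\le w_i\le1/(1-2\varepsilon)$ on $Z(\pi)$.*

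*Proof.* Take $z=(u_1,\dots,u_q)$, put $v_0=u_{q+1}=\pi$, and define $v_1,\dots,v_q$ successively by

$$u_i+v_i=1+\varepsilon(u_{i+1}+v_{i-1}). \tag{6}$$

On $Z(\pi)$ we have $w_i\ge1-2\varepsilon$. Moreover, $W=\max_iw_i$ satisfies $W\le1+2\varepsilon\max(W,\pi)$. This proves (A) and the stated bounds.

If $e^h=0$, each $u_i$ and $v_i$ equals $0$ or $w_i$, as prescribed by $h$. Then (6) becomes $w=w^0+Pw$, where $w^0>0$, $P\ge0$, and the row sums of $P$ are at most $1/2$. This system has a unique solution, which is positive. So (B) holds, and the empty set fits every $h$ at every $\pi\in I$.

Put $\alpha_i=(\varepsilon/2)^i$ for $i\le q$, $\alpha_{q+1}=0$, and $F^+=\sum_{i=1}^q(\alpha_i-\varepsilon\alpha_{i+1})v_i$. Suppose that $v_1,\dots,v_a,u_{a+1},\dots,u_q$ are selected. For $a<q$, equation (6) gives

$$F^+=\sum_{i\le a}(\alpha_i-\varepsilon\alpha_{i+1})v_i+\varepsilon\alpha_{a+1}v_a+\sum_{i=a+1}^q\alpha_i(1+\varepsilon u_{i+1}-u_i).$$

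The multiplier of $u_{a+1}$ is negative. That of $u_i$ for $i>a+1$ is $\varepsilon\alpha_{i-1}-\alpha_i>0$, and those of $v_1,\dots,v_a$ are positive. Also $0<\nu\le\varepsilon^2$ and $\varphi\le1/7$. For $a=q$, the definition of $F^+$ is itself an identity (4) with $\varphi=\nu=0$. This is the required pass.

The symmetry $u_i\leftrightarrow v_{q+1-i}$ of (6) gives $F^-$ and its pass. □

The next two lemmas multiply the length by an integer $\rho\ge1$ and raise the excess by one. They share the following schedule, with $\beta=2$ in Lemma 2 and $\beta=3$ in Lemma 3.

We add $r=\beta(\rho+1)$ switches $(u_j',v_j')$ and a new parameter $\pi'$. The old parameter $\pi$ is replaced by a function of the new variables. The new switches are in *position* $a$ if $v_1',\dots,v_a',u_{a+1}',\dots,u_r'$ are selected. Put

$$\omega(i)=(-1)^{\lceil i/\beta\rceil},\quad\chi_i=1\qquad(1\le i\le r),$$

and $\omega(0)=\omega(1)$, $\omega(r+1)=\omega(r)$, $\chi_0=\chi_{r+1}=0$. Let $\nu_0$ be the least positive $\nu$ in the old passes, or $1/4$ if there is none.

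The new pass in direction $\sigma$ consists of *phases*. They are $i=1,\dots,r+1$ for $\sigma=1$, and $i=r,\dots,0$ for $\sigma=-1$. In phase $i$ the position is $a=i-1$ or $a=i$, respectively.

- If $\omega(i)\ne\omega(i-\sigma)$, the phase is *long*: the old counter goes through its whole pass of $F^{\omega(i)}$.
- Otherwise the old counter stands at the last station of that pass.
- From this last station, the new switch $i$ is changed and the next phase begins. The phase with $\chi_i=0$ ends the pass.

There are $\rho$ long phases in each direction, and in each of them $\beta$ divides $a$. The new length is $\rho T+r$.

In phase $i$, the old set $J$ is extended by one new constraint, which contains the term $F^{\omega(i)}+\chi_i\pi'$. Besides (A), (B) and the fitting of these sets, we have to prove an identity (4) in which, up to a common positive factor:

**(E)** The old coefficients $\mu,\lambda$ are unchanged, and $\pi'$ has coefficient $\chi_i$. The new switches other than $i$ have positive multipliers. The multiplier of the new switch $i$, if there is one, is positive when the old station has $\nu>0$ and negative when it has $\nu=0$.

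**Lemma 2** *A counter of length $T$ over $[-1,1]$ extends to one of length at least $\rho T+\rho$ over $[-1,1]$, with excess larger by one. The extension adds $r=2(\rho+1)$ switches, all with $w_j'=1$, and $2r+4$ constraints.*

*Proof.* The new variables are $u_1',\dots,u_r'$ and a scalar $\xi$. Put $v_j'=1-u_j'$, $u_0'=u_{r+1}'=0$, $\theta=\nu_0/(2r)$, and

$$\pi=\frac1r\sum_{j=1}^r(-1)^{j-1}u_j',\qquad G_i=\sum_{1\le j<i}v_j'+\sum_{i<j\le r}u_j'.$$

For $\sigma=\pm1$ and $0\le i\le r+1$, add the constraint $g_{\sigma,i}=U_{\sigma,i}-\sigma\xi$, where

$$U_{\sigma,i}=(r+3)(1+G_i)-\sigma(i+\theta u_i')+F^{\omega(i)}+\chi_i\pi'.$$

If $u'\in[0,1]^r$, then $|\pi|\le1$. If also $z\in Z(\pi)$ and $|\pi'|\le1$, all $U_{\sigma,i}$ are positive and at most some constant $C$. This gives (A), and taking $\xi=0$ gives (B).

In phase $i$ we add $g_{\sigma,i}$ to $J$. We have $\pi=0$ in even positions and $\pi=1/r$ in odd ones, so the old set $J$ fits. Further, $G_j=0$ for $j\in\{i,i-\sigma\}$, and $G_j\ge1$ otherwise. For $j\ne i$ and the values of $\pi'$ required by (C) and (D), inequality (5) yields

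$$U_{\sigma,j}-U_{\sigma,i}\ge(r+3)G_j+\sigma(i-j)-\theta-\tfrac14-\tfrac18>0.$$

As $\sigma\xi=U_{\sigma,i}>0$, all $g_{-\sigma,j}$ are positive too. So the extended set fits.

Substitute the old identity (4) into $\sigma\xi=U_{\sigma,i}-g_{\sigma,i}$. A new switch $j\ne i$ gets the multiplier $r+3\pm\nu/r>0$. The switch $i$ gets $-\theta+\sigma(-1)^{i-1}\nu/r$. If $\nu>0$, the phase is long and $\sigma(-1)^{i-1}=1$. Hence (E) holds.

The new functions $(C+\sigma\xi)/(8C+4)$ are nonnegative and have the required normalization. □

In this extension, changing a new switch makes the current set $J$ infeasible, which means a Warning. To avoid it, we let the feasible values of the additional variable form a segment and move the optimum from one end to the other. A constraint is then exchanged only at the end where the optimum was not.

**Lemma 3** *A safe counter of length $T$ over $[0,\infty)$ extends to a safe one of length at least $\rho T$ over $[0,\infty)$, with excess larger by one. The extension adds $r=3(\rho+1)$ switches and $r+4$ constraints.*

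*Proof.* The new variables are *masses* $\xi_0,\dots,\xi_{r+1}$ with $\sum_j\xi_j=4$, so they add $r+1$ dimensions. Put $M=3/\nu_0\ge12$ and $\eta=1/(8Mr(r+1))$. Define

$$u_j'=\xi_{j+1}\quad(1\le j\le r),\qquad v_j'=\xi_{j-1}+\xi_{j-3}+\dots-\lfloor(j-1)/2\rfloor\eta\quad(1\le j\le r+2),$$

$$\pi=M\sum_{j\equiv2\ (\mathrm{mod}\ 3)}\xi_j.$$

Then

$$w_j'=v_{j+2}'+\eta\qquad(1\le j\le r). \tag{7}$$

Let $\gamma(0)=1$, $\gamma(1)=0$, and $\gamma(d)=Md$ for $d\ge2$. The new constraints are $v_{r+1}'$, $v_{r+2}'$ and

$$g_i'=\sum_j\gamma(|j-i|)\xi_j-1+F^{\omega(i)}+\chi_i\pi',\qquad0\le i\le r+1. \tag{8}$$

*Conditions (A) and (B).* The inequalities $u',v'\ge0$ make all masses nonnegative, so $0\le\pi\le4M$. Together with (7), this proves (A).

Fix any signs of the new switches and set the selected functions to zero. Consider the switches of one parity. If none selects $v'$, the corresponding masses vanish, except for $\xi_0$ or $\xi_1$. Otherwise let $j$ be the last one that selects $v_j'$. The masses $\xi_{j+3},\xi_{j+5},\dots$ vanish. Starting from $v_j'=0$, equation (7) successively determines $\xi_{j-1},\xi_{j-3},\dots$ as nonnegative numbers with sum $\lfloor(j-1)/2\rfloor\eta$.

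Thus the $r$ equations fix $r$ masses and leave one *free* mass of each parity. In particular, they are independent. The fixed masses sum to at most $r\eta$. They contribute at most $1/8$ to $\pi$ and to the sum in (8). If both free masses are at least $1/2$, then $v_{r+1}',v_{r+2}'>0$, and all $w_j'>0$ by downward induction in (7).

Give the two free masses equal values, which exceed $1$, and take an old point from (B). Since $\gamma\ge1$ at even arguments, all $g_i'$ are positive. This proves (B).

*Fitting and safety.* In phase $i$ we add $g_i'$ to $J$. The free masses in position $a$ are $\xi_a$ and $\xi_{a+1}$. So they are $\xi_i,\xi_{i-\sigma}$ during the phase, and $\xi_i,\xi_{i+\sigma}$ after the new switch $i$ is changed. We treat the current sign vector and its successor together.

If the old station is not the last one, then $3$ divides $a$ and neither free mass occurs in $\pi$. Thus $\pi$ is a constant in $[0,1/8]$, and the old $J$ fits both before and after the next old step. If the old station is the last one, the old equations give $F^{\omega(i)}=\varphi$ for every $\pi$, and the old $J$ fits for every $\pi\ge0$.

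In both cases, by (5), the old equations give $F^{\omega(i)}$ a value in $[0,1/4]$ that does not depend on the free masses. We have $\gamma(1)=0$ and $0\le\chi_i\pi'\le1/8$. Hence $g_i'=0$ determines $\xi_i\in[1/2,1]$, and the other free mass exceeds $2$. This determines $\pi\ge0$ and the old corner.

For $j\ne i$ we get $g_j'\ge\gamma(2)/2-1>0$ if $j-i$ is even, and $g_j'>2-1$ if $j-i$ is odd. So the extended set fits in all the required cases.

*Condition (E).* Put $\psi_j=-\sigma j+\gamma(|j-i|)+\nu M\iota_j$, where $\iota_j=1$ if $j\equiv2\pmod3$ and $\iota_j=0$ otherwise. By (4) and (8),

$$-\sigma\sum_jj\xi_j=\sum_j\psi_j\xi_j+\varphi-1+\sum_l\mu_le_l^h-\sum_{l\in J}\lambda_lg_l-g_i'+\chi_i\pi'.$$

Both free masses have the coefficient $\psi_*=1-\sigma i$, because either $\nu=0$ or neither occurs in $\pi$. Summation by parts in each parity class gives

$$\sum_j\psi_j\xi_j=\mathrm{const}+\sum_{j=1}^{a}(\psi_{j-1}-\psi_{j+1})v_j'+\sum_{j=a+1}^{r}(\psi_{j+1}-\psi_*)u_j'.$$

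The multipliers of the new switches are therefore as follows.

- For $j>i$, the multiplier is at least $Md-d-1>0$, where $d=j+1-i\ge2$.
- For $j<i$, it is at least $2M-3-\nu M>0$, since $\gamma(d+2)-\gamma(d)\ge2M-1$ for all $d\ge0$.
- For $j=i$, it equals $\psi_{i+\sigma}-\psi_*=-2+\nu M\iota_{i+\sigma}$. If $\nu>0$, the phase is long, so $\iota_{i+\sigma}=1$. Also $\nu M\ge3$ in that case.

Hence (E) holds. The new functions $\bigl(4(r+1)-\sigma\sum_jj\xi_j\bigr)/\bigl(36(r+1)\bigr)$ are nonnegative and have the required normalization. □

It remains to turn a system into an ILP problem. From now on the outermost parameter is zero, and $Z=Z(0)$.

**Lemma 4** *Let a system and an affine function $F$ be given. Suppose that $0<2\delta_0<w_i<2\kappa\delta_0$ on $Z$ for all $i$. For every $m\ge N+2p-k$ there is a strongly solvable ILP problem with $m$ equations and $m+k$ variables that satisfies (3) and has the following properties.*

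*(a) Let $(h,J)$ be a station of $F$ such that $J$ fits $h$. Then $S_{(h,1,\dots,1)}$ has a unique optimal basis, which is nondegenerate. Its multipliers are those of the station, followed by positive numbers. If $J$ also fits a vector $h'$ obtained by changing one violated sign, that step gives no Warning.*

*(b) Take any optimal basis of an extremal subproblem whose first $p$ signs are $h$. Its first $p$ multipliers satisfy an identity $F=\varphi+\sum_i\mu_ie_i^h-\sum_j\lambda_jg_j$ with $\lambda\ge0$ and $\varphi=\max\{F(z):z\in Z,\ e^h(z)=0\}$.*

*If all $w_i$ are identically $1$, the matrix can be taken exact.*

*Proof.* Add constraints $g_j\equiv1$ until $N+2p-k=m$. Let the $m+k$ variables $x$ be the values

$$g_j(z),\qquad x_i'=u_i(z)+1,\qquad x_i''=w_i(z)-2\delta_0.$$

The map $z\mapsto x$ is injective, since $Z$ is nonempty and bounded. Its image is given by $m-p$ independent equations $Qx=b'$. Consider the rows

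$$x_i'+[-1,0]\,x_i''=[1,\,1+2\delta_0]\quad(i\le p),\qquad(Qx)_l=[b_l',\,b_l'+\eta_0]\quad(l\le m-p).$$

On the image, the first $p$ rows have exactly the given functions $u_i,v_i$. As the objective, take a linear function that agrees with $F$ on the image up to a constant, and add $K\sum_l(Qx)_l$.

For $\eta_0=0$, the set $X$ is the image of $Z$, and $x',x''$ are positive on it. By (B), every extremal subproblem has a matrix of rank $m$ and a positive solution. So all of them remain feasible for small $\eta_0>0$. The recession cone of $X$ does not depend on $\eta_0$. Hence $X$ is bounded, and the problem is strongly solvable. As $\eta_0\to0$, the compact sets $X$ decrease to the image of $Z$. This gives (3) for small $\eta_0$.

In (a), the corner is a basic solution with positive basic variables. Its nonbasic variables are $g_j$, $j\in J$. Identity (4) holds on the image, so it becomes (1) after a combination of the functions $(Qx-b')_l$ is added. All coefficients of this combination are positive if $K$ is large. Since $\lambda_j>0$ on $J$, the optimal solution is unique, and so is the optimal basis. If $J$ fits $h'$, the same basis has positive basic variables after the step, so there is no Warning.

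For (b), there are finitely many sign vectors and bases, and dual feasibility does not depend on $\eta_0$. Thus for small $\eta_0$, every optimal basis is also optimal for $\eta_0=0$. The reduced costs of $x'$ and $x''$ then vanish by complementary slackness. Restricting (1) to the image proves (b).

If all $w_i\equiv1$, omit the variables $x''$, use the rows $x_i'=[1,2]$, and add $p$ more constant constraints. The proof is otherwise the same. □

We can now prove the lower bounds. For $1\le k\le m/42$, put

$$q=\lfloor m/8\rfloor,\qquad\rho=\lfloor m/(42k)\rfloor.$$

Then

$$4q+k(9\rho+12)\le4q+21k\rho\le m. \tag{9}$$

**Theorem 2** *For $1\le k\le m/42$ there is a strongly solvable ILP problem with $m$ equations and $m+k$ variables that has a forced run of at least $q\rho^k$ steps. Every subproblem on this run has a unique optimal basis, which is nondegenerate, and no step gives a Warning. In particular, INF1 follows this run from its starting vector under every rule for choosing violated signs.*

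*Proof.* Take the counter of Lemma 1 over $[0,\infty)$ with $\varepsilon=1/4$, and apply Lemma 3 $k$ times. The result is a safe counter of excess $k$ and length at least $q\rho^k$. It has $N+2p-k=2q+k(9\rho+12)\le m$. By (A), suitable $\delta_0$ and $\kappa$ exist. Apply Lemma 4(a) to the pass of $F^+$. □

The next theorem shows that restarting from randomly chosen sign vectors does not shorten the runs.

**Theorem 3** *Let $1\le k\le m/42$ and $\kappa>1$. There is a strongly solvable ILP problem with $m$ equations and $m+k$ variables, satisfying (3), in which every run from all but a fraction $2^{-q}$ of the starting vectors has at least $q\rho^k$ steps. With $\rho^k$ in place of $q\rho^k$, the same holds for a problem with an exact matrix.*

*Proof.* Choose $0<\varepsilon\le1/4$ with $\kappa(1-2\varepsilon)(1-3\varepsilon)>1$. Take the counter of Lemma 1 over $[-1,1]$ and apply Lemma 2 $k$ times. Let $\xi$, $g_{\sigma,i}$ and $C$ belong to the last extension. We use the objective $F=\xi$, which has the same pass as $F^+$.

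Let $D=\sum_ie_i^{h^-}$. The functions $u_i,v_i$ of the counter involve only its $p$ variables $u_i$. So by (B), for each $h$ we can write $D=D_h+\sum_i\mu_ie_i^h$. For $h=h^-$ we have $D_h=0$. For $h\ne h^-$ we have $D_h\ge1-2\varepsilon\ge1/2$. In that case some $\mu_i$ is negative, because $D$ vanishes at a point of $Z$.

Add $q$ further switches $(\zeta_l,1-\zeta_l)$, called *keys*, with new variables $\zeta_l$. Put $V=\sum_l(1-\zeta_l)$. When the selected functions vanish, $V$ is the number of keys with sign $1$. For a large $W$, replace each $g_{+1,i}$ by $g_{+1,i}+WV$, and add the constraints

$$g^*=C+1+V+WD-\xi,\qquad g^{**}=C+2+2q+D-V-\xi.$$

Conditions (A) and (B) remain true, again with $\xi=0$. By (9),

$$N+2p-k=4q+2+k(8\rho+11)\le m.$$

Apply Lemma 4 with $2\delta_0=1-3\varepsilon$. Let $h$ denote the signs of the counter. We consider three cases.

1. $V\ge1$ and $h\ne h^-$. The strictly least upper bound on $\xi$ comes from $g^{**}$. The counter has the multipliers of $D$, so some index is violated. No key with sign $1$ is violated, so $V$ cannot decrease.
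2. $V\ge1$ and $h=h^-$. The strictly least upper bound comes from $g^*$. No switch of the counter is violated. The violated keys are exactly those with sign $1$.
3. $V=0$ and $h$ lies on the pass of $F^+$. Both $g^*$ and $g^{**}$ are positive at the corner. The station remains a station, with the multiplier $W$ for each key.

In each case these are the only multipliers that Lemma 4(b) allows. In cases 1 and 2, take a point from (B) and raise $\xi$. This gives an optimal point with just one vanishing constraint, and that constraint is independent of the selected functions. In case 3, use the corner. Complementary slackness and independence then determine the multipliers, whatever the signs of the last $m-p$ rows are.

All but a fraction $2^{-q}$ of the starting vectors have $V\ge1$. A run is finite and cannot end in case 1 or 2. From such a start it therefore reaches case 2, and then reaches $V=0$ with $h=h^-$. After that it must make every step of the pass, and there are at least $q\rho^k$ of them.

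For an exact matrix, replace the counter of Lemma 1 by the empty one, with $p=N=k=T=0$ and $F^\pm=0$. After $k$ extensions its length is at least $\rho^k$, and all $w_i$ are identically $1$. The rest of the proof is unchanged. □

Since $\binom{m+k}{m}\le(2em/k)^k$ for $1\le k\le m$, the three theorems give the following.

**Corollary** *Fix $k\ge1$ and consider strongly solvable ILP problems with $m$ equations and $m+k$ variables, as $m\to\infty$.*

*(i) The greatest length of a forced run is $\Theta(m^{k+1})$, whether or not steps with a Warning are admitted.*

*(ii) Fix $\kappa>1$. Over the problems satisfying (3) and all starting vectors, the worst-case length of a shortest run is $\Theta(m^{k+1})$.*

*(iii) Over the problems with an exact matrix, the same worst-case length is $\Theta(m^k)$.*

*In (ii) and (iii), the optimal order is attained by changing all the violated signs in every step.*

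**Remark** For all $1\le k\le m/42$, the lower and upper bounds behind (i) and (ii) both have the form $m\,(\Theta(m/k))^k$. For $k=\lfloor m/84\rfloor\ge1$, the runs of Theorems 2 and 3 have at least $2^{\lfloor m/84\rfloor}$ steps, although $n<1.02\,m$.

The data can be taken rational and of encoding length polynomial in $m$, with $\kappa$ fixed in Theorem 3. Indeed, the coefficients in Lemma 1 have $O(m)$ bits, and after the first extension $1/\nu_0$ is polynomial in $r$. The constants $W$, $K$, $\delta_0$ and $\eta_0$ are controlled by the usual size estimates for solutions of linear programs. □

**Note** The problems of Theorem 3 do give Warnings, and for those of Theorem 2 we claim no bound on $\kappa$ independent of $m$. Without condition (3), our upper bound covers forced runs only. We do not know whether, for fixed $k$, every strongly solvable problem has a run of polynomial length from every starting vector.
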